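\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\HR}{\textup{(HnR)}}
\newcommand{\SL}{\textup{(Slice)}}
\newcommand{\Muck}{\textup{(Muck)}}
\newcommand{\Floor}{\textup{(Floor)}}

\begin{document}

\title[Hit-and-Run without convexity]{Hit-and-Run without convexity:\\ fast mixing for Muckenhoupt densities}
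\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We bound the spectral gap of Hit-and-Run for a class of densities on a ball in $\R^d$, $d\ge3$, that need not be log-concave, unimodal, continuous or bounded. Let a lower semicontinuous unnormalised density be at least one on the ball, and extend it by one outside. Suppose that its mean along a randomly oriented segment, of any length and issued from any point, is at most $A$ times its value at that point. This is a form of Muckenhoupt's $A_1$ condition. We prove that the relaxation time is $O(A^2d^2\log^2d)$, which for $A\ge5$ is optimal up to the factor $\log^2d$. The bound holds for exact sampling on chords and for slice sampling with shrinkage, and the chain may be started from the uniform law.

For exact Hit-and-Run, the bound survives an unknown $C^2$ change of variables at a cost polynomial in its distortion and otherwise independent of the dimension. These results address two open problems of Bre\v{s}ar and Mijatovi\'c on the Diffeomorphic Contraction Sampler for heavy-tailed targets. The proof rests on the fact that, on every bounded open set, Hit-and-Run has a dimension-free spectral gap modulo harmonic functions.
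\end{abstract}

\maketitle

\section{Introduction}

Hit-and-Run is a basic sampling algorithm with no step size to tune, and almost all of its quantitative theory relies on convexity~\cite{LV06,KV26,Zhang26}. Bre\v{s}ar and Mijatovi\'c~\cite{BM26} recently made it a tool for heavy-tailed sampling. Their \emph{Diffeomorphic Contraction Sampler} (DCS) turns a target $\pi$ on $\R^d$ into a density $\pi_B$ on a Euclidean ball and runs a chain such as Hit-and-Run there. A tail condition alone makes DCS uniformly ergodic. Their non-asymptotic bounds, however, require $\pi_B$ to be log-concave. For a multimodal target they achieve this with a transport map that is only known to exist~\cite[Example~B.2]{BM26}.

They ask for mixing bounds on the ball when $\pi_B$ is irregular and far from uniform~\cite[Sec.~5, Problem~(III)]{BM26}. They also ask how much a good automorphism of the ball gains, and in which sense it should make $\pi_B$ close to a constant (Problem~(IIa)). The standard measure of closeness is the ratio $\sup\pi_B/\inf\pi_B$, through the perturbation principle of Holley and Stroock~\cite{HS87}. This ratio is typically exponential in $d$ and may be infinite.

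We show that it can be replaced by the constant $A$ in a Muckenhoupt condition, which only compares the density at a point with its \emph{averages} around that point. Our contributions are \textbf{(I)}--\textbf{(III)} below. Throughout, $d\ge3$.

\smallskip
\noindent\textbf{(I) A nearly optimal spectral gap without convexity.}
Let $\pi_B\ge1$ be lower semicontinuous on the ball, and let its extension by one satisfy the Muckenhoupt condition of Section~\ref{subsec:bounds} with constant $A$. Then Hit-and-Run has relaxation time $O(A^2d^2\log^2d)$, and the uniform law is a warm start (Theorem~\ref{thm:main}). For each $A\ge5$, some density in this class has relaxation time at least $A^2(d-2)^2/50$ (Theorem~\ref{thm:lower}). Both results also hold when the exact draw on the chord is replaced by slice sampling with shrinkage, which needs only density evaluations.

\smallskip
\noindent\textbf{(II) An automorphism of moderate distortion need not be learned.}
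Suppose that the target is the image of a density from \textbf{(I)} under a $C^2$ diffeomorphism with distortion $\kappa$. Then exact Hit-and-Run, which does not know the map, satisfies the same bound multiplied by $O(\kappa^4)$ (Theorem~\ref{thm:diffeo}). In particular, an automorphism that makes $\pi_B$ exactly constant improves the relaxation time by a factor of at most $68\kappa^4$, in every dimension.

\smallskip
\noindent\textbf{(III) Arbitrary multimodality.}
The condition restricts how fast the density falls away from its peaks, but not their number or arrangement. Every probability measure on the ball of radius $1/d$ can be coupled, to within distance $\delta$ and with probability $1-\eps$, to a density on the unit ball with $A=O(\eps^{-1}\log(2/\delta))$ (Example~\ref{ex:universal}). On $\R^d$, we obtain polynomial mixing of DCS, with an explicit contraction and no automorphism, for all mixtures of isotropic Student-$t$ laws with a fixed common tail index and polynomially bounded locations and scale ratios (Example~\ref{ex:student}).

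\smallskip
The level sets of these densities may have infinitely many components, so the argument cannot go through their isoperimetry. We use instead that, on any bounded open set, a function with small Hit-and-Run energy is close to a harmonic function. We then show that the square of a function harmonic on one level set cannot concentrate on the higher ones. This is a quadrature inequality from potential theory, which we prove with a constant of order $d\log d$.

Section~\ref{sec:framework} describes the algorithms. Section~\ref{sec:theory} states the results and compares them with earlier work, and Section~\ref{sec:conclusions} lists open problems. The theorems are proved in Appendix~\ref{app:proofs} and the examples are verified in Appendix~\ref{app:examples}.

\section{Hit-and-Run framework on the ball}
\label{sec:framework}

Write $B(R)$ for the open ball of radius $R$ centred at the origin, and $\omega_d$ for the volume of $B(1)$. The symbol $\E_\theta$ denotes the mean over a uniform direction $\theta\in\mathbb S^{d-1}$, and $C$ denotes a universal constant. Densities need not be normalised.

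\subsection{Two Markov kernels}
\label{subsec:kernels}
Let $\pi_B:\R^d\to[0,\infty]$ be lower semicontinuous, vanish outside $B(R)$ and satisfy $0<\int\pi_B<\infty$. Let $\nu_B$ be the corresponding probability measure. From a state $z$, both kernels draw a uniform direction $\theta$ and form the chord $I=B(R)\cap(z+\R\theta)$.

\smallskip
\noindent\textbf{Algorithm \HR.} Draw the next state from the density on $I$ proportional to $\pi_B$.

\smallskip
\noindent\textbf{Algorithm \SL.} Draw $u$ uniformly from $(0,\pi_B(z))$ and repeat the following steps.
\begin{enumerate}
\item Draw $y$ uniformly from $I$. If $\pi_B(y)>u$, move to $y$ and stop.
\item Otherwise cut $I$ at $y$ and keep the part containing $z$.
\end{enumerate}

\smallskip
The second kernel is Neal's shrinkage procedure~\cite{Neal03}. Its loop ends almost surely because $\{\pi_B>u\}$ is open. Both kernels are defined for $\nu_B$-almost every $z$, and neither changes when $\pi_B$ is multiplied by a constant. Algorithm \HR{} makes sense for any integrable density on $\R^d$, with $I$ the whole line.

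Let $Q$ be either kernel, with target density $p$. Its Dirichlet form and \emph{relaxation time} (the inverse of the spectral gap) are
\[
\cE_p(f):=\int f\,(f-Qf)\,p\ud z,\qquad
\tau(p):=\sup_f\frac{\inf_{c\in\R}\int(f-c)^2p\ud z}{\cE_p(f)}.
\]
The supremum runs over non-constant $f\in L^2(p)$, or equivalently over bounded ones.

\subsection{A radial contraction}
\label{subsec:contraction}
For a target $\pi$ on $\R^d$ with tail index $\beta>0$, we use the following variant of the contraction in~\cite{BM26}. Let $\Psi$ be the radial map that is the identity on $B(R)$ and satisfies
\[
|\Psi(x)|^d=R^d\Big(1+\frac d\beta\big(1-(R/|x|)^\beta\big)\Big)\qquad\text{for }|x|\ge R.
\]
It is a $C^1$-diffeomorphism of $\R^d$ onto the ball of radius $R(1+d/\beta)^{1/d}$, with Jacobian $(1\wedge R/|x|)^{d+\beta}$. It therefore carries $\pi$ to the density
\begin{equation}
\label{eq:pullback}
\pi_B(\Psi(x))=\pi(x)\,(1\vee|x|/R)^{d+\beta}.
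\end{equation}
DCS runs one of the two chains $(Z_n)$ for $\pi_B$ and outputs $X_n=\Psi^{-1}(Z_n)$. Since $\Psi$ is a bijection, $X$ and $Z$ have the same relaxation time and the same total-variation distance to equilibrium.

\section{Convergence theory for Muckenhoupt targets}
\label{sec:theory}

\subsection{Non-asymptotic bounds}
\label{subsec:bounds}
For measurable $w:\R^d\to[0,\infty]$, define the maximal function
\begin{equation}
\label{eq:maximal}
\cM w(z):=\sup_{r>0}\frac1r\int_0^r\E_\theta w(z+t\theta)\ud t
=\sup_{r>0}\frac1{d\omega_dr}\int_{|y-z|<r}\frac{w(y)}{|y-z|^{d-1}}\ud y .
\end{equation}
We consider two assumptions on a density $\pi_B$ as in Section~\ref{subsec:kernels}.

\begin{description}
\item[(Muck)] \textbf{Muckenhoupt condition.} The function $w:=\pi_B\vee1$ satisfies
\[
\cM w(z)\le A\,w(z)\qquad\text{for all }z\in\R^d.
\]
\item[(Floor)] \textbf{Positive floor.} We have $\pi_B\ge1$ on $B(R)$.
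\end{description}

The level $1$ is only a normalisation: it is enough that some constant multiple of $\pi_B$ satisfies the assumptions. The algorithms use neither this multiple nor $A$. Necessarily $A\ge1$, and we set
\[
\ell_d:=8d(\log_2d+4),\qquad \Lambda:=A\,\ell_d .
\]

\begin{rem}
\label{rem:meaning}
The kernels in~\eqref{eq:maximal} are radially non-increasing probability densities. Hence $\cM\le M_{\mathrm{HL}}\le d\,\cM$, where $M_{\mathrm{HL}}$ is the centred Hardy--Littlewood maximal operator. So \Muck{} is the $A_1$ condition of~\cite{Muck72}, imposed at every point, and the best $A$ is at most the constant defined by centred balls.

If $\pi_B$ has mass $m$ within distance $r$ of $z$, then \Muck{} gives $w(z)\ge m/(Ad\omega_dr^d)$. Thus a peak cannot fall off much faster than $r^{-d}$ until it reaches the level $1$. In this sense every mode must be heavy-tailed. On the boundary sphere we have $w=1$, so the condition also limits the mass of peaks near the boundary.
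\end{rem}

\begin{thm}[Spectral gap for Muckenhoupt densities]
\label{thm:main}
Let $d\ge3$, let $\pi_B$ satisfy \Muck, and let $Q$ be either \HR{} or \SL.
\begin{enumerate}
\item[(a)] With both relaxation times referring to the chosen algorithm,
\[
\tau(\pi_B)\le360\,\Lambda^2+2\Lambda\,\tau(\pi_B\wedge1).
\]
\item[(b)] If \Floor{} also holds, then
\[
\tau(\pi_B)\le361\,\Lambda^2\le C A^2d^2\log^2d .
\]
Moreover, if $Z_0$ is uniform on $B(R)$ and $\eps\in(0,1)$, then
\[
\|\P(Z_n\in\cdot)-\nu_B\|_\TV\le\eps\qquad\text{for all }n\ge361\,\Lambda^2\log(\Lambda/\eps).
\]
\end{enumerate}
\end{thm}

The powers of $A$ and of $d$ in part (b) cannot be lowered.

\begin{thm}[Optimality]
\label{thm:lower}
Let $d\ge3$, $A\ge5$ and $\alpha=5/A$. The density $\pi_B(z)=|z|^{\alpha-d}$ on $B(1)$ satisfies \Muck{} and \Floor, and for both algorithms
\[
\tau(\pi_B)\ge A^2(d-2)^2/50 .
\]
\end{thm}

\begin{rem}[Densities that vanish at the boundary]
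\label{rem:vanishing}
Part (a) of Theorem~\ref{thm:main} does not need $\pi_B$ to be bounded below. Suppose, for instance, that $\pi_B\wedge1$ is radial, non-increasing and equal to $1$ on $B((1-1/d)R)$. Then $\tau(\pi_B\wedge1)\le15(d+1)$, so \Muck{} again gives $\tau(\pi_B)=O(\Lambda^2)$. The proof is in Appendix~\ref{app:theorems}.
\end{rem}

\begin{rem}[Number of density evaluations]
\label{rem:cost}
If $\log\pi_B$ is $L$-Lipschitz on $B(R)$, then one step of \SL{}, from any state, uses at most $C\log(2+RL)$ evaluations on average (see Appendix~\ref{app:theorems}). Smoothness therefore enters the total cost only through a logarithm.
\end{rem}

\subsection{Uniform ergodicity}
For bounded densities, the spectral gap gives a polynomial rate in the uniform ergodicity theorem of~\cite[Thm~3.1]{BM26}. The supremum of the density enters logarithmically.

\begin{cor}
\label{cor:uniform}
Let $\pi_B$ satisfy \Muck{} and \Floor, and suppose that $\pi_B\le M$. For Algorithm \HR{} and $\eps\in(0,1)$,
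\[
\sup_{z\in B(R)}\|\P_z(Z_n\in\cdot)-\nu_B\|_\TV\le\eps\qquad\text{for all }n\ge C\Lambda^2d\log(dM/\eps).
\]
\end{cor}

\subsection{How much does an automorphism gain?}
Let $\Phi$ be a $C^2$-diffeomorphism from a neighbourhood of the closed unit ball onto an open subset of $\R^d$. We say that $\Phi$ has \emph{distortion} at most $\kappa$ if, at every point of $B(1)$ and for every unit vector $e$,
\begin{equation}
\label{eq:distortion}
\|D\Phi\|_{\mathrm{op}}\,\|(D\Phi)^{-1}\|_{\mathrm{op}}\le\kappa
\qquad\text{and}\qquad
\|(\partial_eD\Phi)(D\Phi)^{-1}\|_{\mathrm{op}}\le\kappa .
\end{equation}
Write $\Phi_*\pi_B$ for the density of the push-forward of $\pi_B(z)\ud z$.

\begin{thm}[Stability under diffeomorphisms]
\label{thm:diffeo}
Let $\pi_B$ satisfy \Muck{} and \Floor{} with $R=1$, and let $\Phi$ have distortion at most $\kappa$. For Algorithm \HR,
\[
\tau(\Phi_*\pi_B)\le6200\,\kappa^4\Lambda^2 .
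\]
If $\pi_B$ is constant on $B(1)$, then $\tau(\Phi_*\pi_B)\le51\,\kappa^4(d+1)$.
\end{thm}

The set $\Phi(B(1))$ need not be convex. The Jacobian of $\Phi$ may vary by a factor exponential in $d$ while $\kappa$ stays bounded.

\begin{rem}
Suppose that inserting an automorphism $\mathcal T$ of the ball into DCS, as in~\cite{BM26}, produces the density $\pi_B$. Without it, the density on the ball is $\mathcal T_*\pi_B$. On the uniform law \HR{} has relaxation time at least $d$, as a linear test function shows. Hence an automorphism of distortion $\kappa$ that flattens the target exactly gains a factor of at most $51\kappa^4(d+1)/d\le68\kappa^4$. A superpolynomial gain from flattening requires superpolynomial distortion.
\end{rem}

\subsection{Which targets satisfy the assumptions?}
\label{subsec:examples}
The inequality $\cM w\le Aw$ is preserved, with the same constant, by translations, dilations, mixtures, minima and geometric means. Multiplying $w$ by any function with values in $[1,b]$ replaces $A$ by $bA$. The basic example is $|z|^{\alpha-d}$ with $0<\alpha\le2$, for which $A=4/\alpha$ works in every dimension (Lemma~\ref{lem:power}). Mixtures of such poles can put almost all of their mass in an arbitrary pattern.

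\begin{example}[An arbitrary bulk]
\label{ex:universal}
Let $\rho$ be any probability measure on $B(1/d)$. Let $\delta,\eps\in(0,1/2]$ and $\alpha=\eps/\log(2/\delta)$. Then
\[
\pi_B(z)=\mathrm e\int|z-y|^{\alpha-d}\rho(\mathrm dy),\qquad z\in B(1),
\]
satisfies \Floor{} and \Muck{} with $A=45/\alpha$. There is a coupling of $Z\sim\nu_B$ and $Y\sim\rho$ such that $\P(|Z-Y|\le\delta)\ge1-\eps$.
\end{example}

For heavy-tailed targets, the assumptions can be checked on $\R^d$ directly.

\begin{cor}[Heavy-tailed targets]
\label{cor:heavy}
Let $\pi$ be an integrable lower semicontinuous density on $\R^d$. Suppose that, for some $R,\beta>0$ and $a,b\ge1$,
\begin{enumerate}
\item[(i)] $\pi(x)\ge1$ and $\cM(\pi\mathbf 1_{B(R)})(x)\le a\,\pi(x)$ for $|x|\le R$;
\item[(ii)] $1\le\pi(x)(|x|/R)^{d+\beta}\le b$ for $|x|\ge R$.
\end{enumerate}
Then the density~\eqref{eq:pullback} satisfies \Floor{} and \Muck{} on the ball $\Psi(\R^d)$, with $A=(a+1)b$. Hence Theorem~\ref{thm:main}(b) applies to DCS with either kernel.
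\end{cor}

\begin{example}[Student-$t$ mixtures]
\label{ex:student}
Let $\beta>0$ and $K\ge1$, and let $\rho$ be any probability measure on $\{(m,s):|m|\le K,\ 1\le s\le K\}$. Then a constant multiple of
\[
\pi(x)=\int\big(s^2+|x-m|^2\big)^{-(d+\beta)/2}\rho(\mathrm dm,\mathrm ds)
\]
satisfies the assumptions of Corollary~\ref{cor:heavy} with
\[
R=4(d+\beta)K,\qquad a=4\mathrm e\,(2R)^\beta\log(2R),\qquad b=\mathrm e.
\]
For fixed $\beta$, the relaxation time of DCS is thus polynomial in $d$ and $K$, whatever the number of components and their weights.
\end{example}

The degree of this polynomial grows with $\beta$. The bound $O(d^3)$ in~\cite[Example~B.2]{BM26} is smaller, but it assumes access to the Knothe--Rosenblatt map of the target.

\subsection{Related literature}
\label{subsec:literature}
Lov\'asz and Vempala~\cite{LV06} proved polynomial mixing of Hit-and-Run for log-concave densities. For uniform laws on convex bodies, recent improvements are due to Zhang~\cite{Zhang26} and to Kook and Vempala~\cite{KV26}. The latter paper is the closest to ours in method. It bounds the spectral gap by duality, through the Babu\v{s}ka--Aziz constant for the divergence equation, and Lemma~\ref{lem:div} below is a version of its duality step. We apply that step to gradient fields, on sets whose Babu\v{s}ka--Aziz constant may be infinite, and control the harmonic remainder separately.

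Beyond convexity, Hit-and-Run has been analysed for bounded perturbations of log-concave densities~\cite{BLNR15}, at a cost exponential in the perturbation of the potential. It has also been analysed for uniform laws on regular, measure-preserving images of convex bodies~\cite{ABGM17}, a precursor of Theorem~\ref{thm:diffeo}. See~\cite{VW26} for other recent work on non-convex sampling and~\cite{Qin26} for decomposition bounds for mixture targets. Simulated tempering has polynomial guarantees for finite mixtures of translates of a strongly log-concave density, with bounds depending on the smallest weight~\cite{GLR18,Zhou25}. For the spherical projection samplers of~\cite{YLR24,GLRY26}, polynomial mixing from a warm start is proved in~\cite{MFY26} for regular targets in Borell's concavity classes, whose level sets are convex.

Spectral gaps of implementable slice samplers are usually derived from mixing on the individual level sets~\cite{LR24}, which we do not assume. Comparisons of the kind in Lemma~\ref{lem:forms} appear in~\cite{RU18}, and the reversibility of shrinkage is discussed in~\cite{Neal03,HTR25}.

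In fixed dimension, Muckenhoupt weights are known to support singular integral bounds~\cite{CF74} and Poincar\'e inequalities~\cite{FKS82}. The $L^2(w)$ norm of a singular integral is at most linear in the $A_1$ constant~\cite{LOP09}, which corresponds to our factor $A^2$. These proofs use doubling and covering arguments whose constants are exponential in $d$. Lemma~\ref{lem:quadrature} takes their place. Its sweeping argument comes from the theory of quadrature domains~\cite{Sakai82}, and the self-improvement in Lemma~\ref{lem:gehring} is Gehring's~\cite{Gehring73}. We know of no earlier mixing bound for this class that is polynomial in the dimension.

\section{Conclusions and open problems}
\label{sec:conclusions}

For densities on a ball with a positive floor, a Muckenhoupt condition is enough for Hit-and-Run to mix in polynomial time. For $A\ge5$, the worst relaxation time in the class is of order $A^2d^2$, up to a factor $\log^2d$. The condition describes heavy-tailed modes (Remark~\ref{rem:meaning}), so the result complements the log-concave theory and does not contain it.

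\smallskip
\noindent\underline{Open problems}.
\textbf{(I) The logarithm.} The factor $\log^2d$ comes only from Lemma~\ref{lem:quadrature}. Does that lemma hold with $Cd$ in place of $\ell_d$?

\noindent\textbf{(II) Peaks at the boundary.} Our assumptions exclude poles on the boundary of the support, such as the neck of a centred hierarchical posterior. Is there an analogue of Theorem~\ref{thm:main} in which the averages in~\eqref{eq:maximal} are reflected at the boundary?

\noindent\textbf{(III) Learning an automorphism.} By Theorem~\ref{thm:diffeo}, a learned map only has to bring the target within polynomial distortion of a Muckenhoupt density. For which targets can such a map be found efficiently?

\appendix

\section{Proofs: convergence theory}
\label{app:proofs}

By scaling we take $R=1$. We write $B=B(1)$, $p=\pi_B$ and $w=p\vee1$. For $u>0$, the level set $\Omega_u:=\{p>u\}$ is an open subset of $B$. The norm $\|\cdot\|$ and inner product $\langle\cdot,\cdot\rangle$ are those of $L^2$ with respect to Lebesgue measure. For a matrix $X$, $|X|$ is the Frobenius norm.

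\subsection{Hit-and-Run modulo harmonic functions}
Let $\Omega$ be bounded and open, and let $f$ be bounded and measurable. Denote by $P_\theta^\Omega f(z)$ the mean of $f$ over the connected component of $\Omega\cap(z+\R\theta)$ that contains $z$. Set
\[
\cD_\Omega(f):=\E_\theta\int_\Omega(f-P_\theta^\Omega f)^2,\qquad
\cN_\Omega(f):=\sup_{0\ne v\in C_c^\infty(\Omega;\R^d)}\frac{\langle f,\dv v\rangle^2}{\|Dv\|^2},
\]
both being zero if $\Omega$ is empty. The quantity $\cN_\Omega(f)$ increases with $\Omega$ and does not change when a constant is added to $f$. The supremum may equally be taken over $v\in H_0^1(\Omega;\R^d)$.

\begin{lem}
\label{lem:forms}
Both kernels are self-adjoint and positive semi-definite on $L^2(p)$. For bounded $f$,
\[
\int_0^\infty\cD_{\Omega_u}(f)\ud u\le\cE_p^{\mathrm{Slice}}(f)\le\cE_p^{\mathrm{HnR}}(f).
\]
For either kernel, $\cE_{p\wedge1}(f)\le\cE_p(f)$.
\end{lem}

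\begin{proof}
Given $\theta$, the kernel \HR{} is the orthogonal projection in $L^2(p)$ onto the functions that are constant on lines parallel to $\theta$. It is therefore self-adjoint and positive semi-definite, and
\begin{equation}
\label{eq:HRform}
\cE_p^{\mathrm{HnR}}(f)=\E_\theta\inf_{c_\theta}\int(f-c_\theta)^2p,
\end{equation}
where $c_\theta$ ranges over such functions. This expression is monotone in $p$.

For \SL, fix a line $l$ and a level $u$, and let $T$ be the shrinkage kernel on $S=l\cap\Omega_u$. A history with $n$ rejections consists of $n$ cut points outside $S$ and the side kept at each cut. It determines intervals $I_0\supset\dots\supset I_n$. From $z\in S$, the density of following this history and then accepting $y\in S$ is
\[
\mathbf 1_{I_n}(z)\,\mathbf 1_{I_n}(y)\prod_{j=0}^n|I_j|^{-1}.
\]
Integrating over histories shows that the Markov operator $T$ is self-adjoint and positive semi-definite on $L^2(S)$. Integrating over $u$, $l$ and $\theta$ gives the same properties for \SL, together with
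\begin{equation}
\label{eq:SLform}
\cE_p^{\mathrm{Slice}}(f)=\E_\theta\int_0^\infty\int_{l\parallel\theta}\langle f,f-Tf\rangle_{L^2(S)}\ud l\ud u .
\end{equation}
Replacing $p$ by $p\wedge1$ restricts this integral to $u<1$, which proves monotonicity.

A rejected point never separates two points in the same component of $S$. So $Tf$ is constant on each component, that is, $T=PT$ for $P=P_\theta^{\Omega_u}$. Taking adjoints gives $T=PTP$, and hence $\langle f,Tf\rangle\le\|Pf\|^2$ in $L^2(S)$. Using also positivity, we obtain for any constant $c$
\[
\int_S(f-Pf)^2\le\langle f,f-Tf\rangle_{L^2(S)}\le\int_S(f-c)^2 .
\]
Insert these bounds in~\eqref{eq:SLform} and compare with~\eqref{eq:HRform}.
\end{proof}

\begin{lem}
\label{lem:div}
For every bounded open $\Omega$ and bounded $f$, we have $\cN_\Omega(f)\le3\,\cD_\Omega(f)$.
\end{lem}

\begin{proof}
For any $d\times d$ matrix $X$, the second and fourth moments of $\theta$ give
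\begin{equation}
\label{eq:moments}
d\,\E_\theta[\theta^\top X\theta]=\tr X,\qquad
d^2\,\E_\theta(\theta^\top X\theta)^2=\frac d{d+2}\big((\tr X)^2+|X|^2+\tr X^2\big)\le(\tr X)^2+2|X|^2 .
\end{equation}
Let $v\in C_c^\infty(\Omega;\R^d)$. The function $\theta^\top Dv\,\theta=\partial_\theta(v\cdot\theta)$ integrates to zero over each component of $\Omega\cap(z+\R\theta)$. Therefore
\[
\langle f,\dv v\rangle=\E_\theta\int_\Omega(f-P_\theta^\Omega f)\;d\,\theta^\top Dv\,\theta .
\]
By Cauchy--Schwarz and~\eqref{eq:moments}, the square of this is at most $\cD_\Omega(f)(\|\dv v\|^2+2\|Dv\|^2)$. Plancherel's theorem gives $\|\dv v\|\le\|Dv\|$.
\end{proof}

\begin{lem}
\label{lem:harmonic}
Let $f$ be bounded.
\begin{enumerate}
\item[(a)] For every bounded open $\Omega$, the squared distance in $L^2(\Omega)$ from $f$ to the subspace of harmonic functions is at most $\cN_\Omega(f)$.
\item[(b)] If $\Omega$ is a ball, then $\inf_c\int_\Omega(f-c)^2\le(d+1)\,\cN_\Omega(f)$.
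\end{enumerate}
\end{lem}

\begin{proof}
(a) By Weyl's lemma, the harmonic functions in $L^2(\Omega)$ form the orthogonal complement of $\{\Delta\varphi:\varphi\in C_c^\infty(\Omega)\}$. The distance thus equals $\sup_\varphi\langle f,\Delta\varphi\rangle/\|\Delta\varphi\|$. Take $v=\nabla\varphi$, for which $\|Dv\|=\|\Delta\varphi\|$.

(b) This is the classical Cosserat computation. We may take $\Omega=B$ and $\int_Bf=0$. Let $g$ be the harmonic projection of $f$. It has an orthogonal expansion $g=\sum_{k\ge1}g_k$, with $g_k$ a homogeneous harmonic polynomial of degree $k$. The fields $v_k=-(1-|z|^2)\nabla g_k/(2k)$ belong to $H_0^1$ and satisfy
\[
\dv v_k=g_k,\qquad \Delta v_k=\frac{d+2k-2}k\,\nabla g_k .
\]
Integrating by parts twice gives $\langle Dv_k,Dv_j\rangle=\frac{d+2k-2}k\langle g_k,g_j\rangle$, and the fraction is at most $d$. Testing with $v=\sum_{k\le n}v_k$ and letting $n\to\infty$ yields $\|g\|^2\le d\,\cN_B(f)$. Part (a) gives $\|f-g\|^2\le\cN_B(f)$.
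\end{proof}

\subsection{A quadrature inequality with polynomial constant}

\begin{lem}
\label{lem:quadrature}
Let $\Omega\subset\R^d$ be bounded and open, with $d\ge3$. Let $\sigma\ge0$ be measurable, vanish outside $\Omega$, and satisfy $\cM\sigma\le m$ on $\partial\Omega$. Then every harmonic $g\in L^2(\Omega)$ satisfies
\[
\int_\Omega g^2\sigma\le\ell_d\,m\int_\Omega g^2 .
\]
\end{lem}

\begin{proof}
By monotone convergence we may assume that $\sigma$ is bounded. In this proof, $C'$ denotes constants that depend on $d$ and $\sup\sigma$. They only multiply an error term that tends to zero.

We construct a function $W\ge0$ that is quadratically small near $\partial\Omega$ and satisfies $\Delta W\le\ell_dm-\sigma$. We then test this inequality against the subharmonic function $g^2$.

\smallskip
\noindent\underline{Step 1: sweeping a point mass.}
Let $\phi(s)=\min\{1,d(1-s)\}_+$, and let $q_r$ be the probability density on $\R^d$ proportional to $\phi(|z|/r)$. Since $(1-1/d)^d\ge1/4$,
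\begin{equation}
\label{eq:qr}
q_r(z)\le\frac4{\omega_dr^d}\,\phi(|z|/r).
\end{equation}
Let $N(z)=|z|^{2-d}/(d(d-2)\omega_d)$, so that $-\Delta N=\delta_0$. By Newton's theorem,
\[
V_r(z):=N(z)-N*q_r(z)=\int\big(N(z)-N(y)\big)_+\,q_r(y)\ud y .
\]
Thus $0\le V_r\le N$, and $V_r(z)=0$ for $|z|\ge r$. For $r/2\le|z|\le r$ the integral is over the shell $|z|<|y|<r$. The volume of the shell, the difference $N(z)-N(y)$ and the density $q_r(y)$ each contribute a factor $1-|z|/r$. Hence
\begin{equation}
\label{eq:cubic}
V_r(z)\le C'r^{2-d}(1-|z|/r)_+^3\qquad\text{for }|z|\ge r/2 .
\end{equation}

\noindent\underline{Step 2: a barrier at one boundary point.}
Fix $x\in\partial\Omega$. We sweep the mass at each point $y$ over the ball centred at $y$ whose boundary passes through $x$. That is, we set
\[
\sigma_x(z):=\int\sigma(y)\,q_{|x-y|}(z-y)\ud y,\qquad
W_x(z):=\int\sigma(y)\,V_{|x-y|}(z-y)\ud y\ \ge0 .
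\]
Let $t=|z-x|>0$ and $r=|x-y|$. Both integrands vanish unless $|z-y|<r$, which forces $r>t/2$. The triangle inequality also gives $1-|z-y|/r\le t/r$. Put $S(r)=\E_\theta\sigma(x+r\theta)$. By~\eqref{eq:qr} and polar coordinates around $x$,
\[
\sigma_x(z)\le4d\int_{t/2}^\infty S(r)\min\Big\{1,\frac{td}r\Big\}\frac{\mathrm dr}r .
\]
Since $\cM\sigma(x)\le m$, we have $\int_s^{2s}S(r)\,\mathrm dr/r\le2m$ for all $s>0$. Summing over $s=2^{j-1}t$, $j\ge0$, gives
\begin{equation}
\label{eq:swept}
\sigma_x(z)\le8dm\sum_{j\ge0}\min\{1,2^{1-j}d\}\le8dm(\log_2d+4)=\ell_dm .
\end{equation}
To bound $W_x$, use $V_r\le N$ when $r\le2t$, and~\eqref{eq:cubic} when $r>2t$. This gives
\begin{equation}
\label{eq:quadratic}
W_x(z)\le C'\int_{|y|\le3t}N(y)\ud y+C't^3\int_{2t}^\infty r^{-2}\ud r\le C'|z-x|^2 .
\end{equation}
By Fubini's theorem $W_x=N*(\sigma-\sigma_x)$, where $\sigma$ and $\sigma_x$ are essentially bounded and have bounded support. So $W_x$ is continuous and, by~\eqref{eq:swept}, $\Delta W_x\le\ell_dm-\sigma$ in the sense of distributions.

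\smallskip
\noindent\underline{Step 3: the minimum of the barriers.}
Fix $\eps>0$, and let $W$ be the minimum of $W_x$ over a finite $\eps$-net of $\partial\Omega$. Put $U(z)=\ell_dm|z|^2/(2d)+N*\sigma(z)$. Each $W_x-U$ is continuous and superharmonic, hence so is $W-U$. Therefore
\begin{equation}
\label{eq:super}
\Delta W\le\Delta U=\ell_dm-\sigma .
\end{equation}
No constant is lost in this step, however many barriers are used.

Let $\delta(z)$ be the distance from $z\in\Omega$ to $\partial\Omega$, and let $L=\{z\in\Omega:\eps\le\delta(z)\le3\eps\}$. By~\eqref{eq:quadratic}, $W\le C'\eps^2$ on $L$. Mollifying the indicator of $\{\delta>2\eps\}$ gives $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on $\{\delta\ge3\eps\}$. Its derivatives are supported in $L$ and satisfy $\eps|\nabla\chi|+\eps^2|\Delta\chi|\le C'$. Test~\eqref{eq:super} against $\chi g^2$. Since $W\ge0$ and $\Delta g^2\ge0$,
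\[
\int\chi g^2(\ell_dm-\sigma)\ge\int W\Delta(\chi g^2)\ge-C'\int_L\big(g^2+\eps^2|\nabla g|^2\big)\ge-C'\int_{\{\delta<4\eps\}}g^2 .
\]
The last step uses the interior gradient estimate for harmonic functions on balls of radius $\eps/2$. As $\eps\to0$, the right-hand side tends to zero and the left-hand side tends to $\int_\Omega g^2(\ell_dm-\sigma)$.
\end{proof}

Applied to all level sets at once, the inequality improves itself.

\begin{lem}
\label{lem:gehring}
Assume \Muck{} and put $\eta=1/(2\Lambda)$. For $u\ge1$ and harmonic $g\in L^2(\Omega_u)$,
\[
\int_{\Omega_u}g^2\,\frac wu\le\Lambda\int_{\Omega_u}g^2
\qquad\text{and}\qquad
\int_{\Omega_u}g^2\Big(\frac wu\Big)^{1+\eta}\le3\Lambda\int_{\Omega_u}g^2 .
\]
\end{lem}

\begin{proof}
Let $s\ge u$. The set $\Omega_s$ is open, so $w\le s$ on its boundary, and there $\cM w\le As$. Lemma~\ref{lem:quadrature} with $\sigma=w\mathbf 1_{\Omega_s}$ gives
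\[
\int_{\Omega_s}g^2w\le\Lambda s\,G(s),\qquad\text{where }G(s):=\int_{\Omega_s}g^2 .
\]
The case $s=u$ is the first claim.

Put $F(s)=\int_{\Omega_u}g^2(w-s)_+=\int_s^\infty G$. Then $F(s)\le\Lambda sG(s)=-\Lambda sF'(s)$ for almost every $s\ge u$. Hence $F(s)\le F(u)(u/s)^{2\eta}$. On $\Omega_u$, Taylor's formula gives
\[
w^{1+\eta}=u^{1+\eta}+(1+\eta)u^\eta(w-u)+\eta(1+\eta)\int_u^\infty(w-s)_+s^{\eta-1}\ud s .
\]
Multiply by $g^2$, integrate, and use $F(u)\le\Lambda uG(u)$. We obtain
\[
\int_{\Omega_u}g^2w^{1+\eta}\le u^{1+\eta}G(u)+2(1+\eta)u^\eta F(u)\le(2\Lambda+2)\,u^{1+\eta}G(u).\qedhere
\]
\end{proof}

\subsection{Summation over the levels}

\begin{prop}
\label{prop:key}
Under \Muck, every bounded $f$ satisfies
\[
\int f^2p\le2\Lambda\int f^2(p\wedge1)+120\,\Lambda^2\int_0^\infty\cN_{\Omega_u}(f)\ud u .
\]
\end{prop}

\begin{proof}
Outside $\Omega_1$ we have $p=p\wedge1$, so it suffices to bound $\int_{\Omega_1}f^2w$. We work in $L^2(\Omega_1)$. For $j\ge0$, let $\Pi_j$ be the orthogonal projection onto the functions whose restriction to $\Omega_{2^j}$ is harmonic. These subspaces increase with $j$. Their union is dense, because the $j$th one contains all functions vanishing on $\Omega_{2^j}$, and the volume of that set tends to zero.

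Write $f=\Pi_0f+f_*$. The first inequality of Lemma~\ref{lem:gehring} gives
\begin{equation}
\label{eq:base}
\int_{\Omega_1}(\Pi_0f)^2w\le\Lambda\int_{\Omega_1}f^2 .
\end{equation}
The other part is $f_*=\sum_{j\ge1}f_j$, where $f_j=(\Pi_j-\Pi_{j-1})f$. By Lemma~\ref{lem:harmonic}(a), $\|f_j\|^2\le\|f-\Pi_{j-1}f\|^2\le\cN_{\Omega_u}(f)$ for every $u\le2^{j-1}$. Averaging over $u\in[2^{j-2},2^{j-1}]$ yields
\begin{equation}
\label{eq:J}
J:=\sum_{j\ge1}2^j\|f_j\|^2\le4\int_0^\infty\cN_{\Omega_u}(f)\ud u .
\end{equation}

We bound $f_*$ by duality. Let $h\in L^2(\Omega_1)$ and $w_j=(1\vee2^{-j}w)^{1+\eta}$. The second inequality of Lemma~\ref{lem:gehring} gives $\int(\Pi_jh)^2w_j\le3\Lambda\|\Pi_jh\|^2$. Applying Cauchy--Schwarz to $\|\Pi_jh\|^2=\langle h,\Pi_jh\rangle$, we deduce that
\[
\|\Pi_jh\|^2\le3\Lambda\int h^2/w_j .
\]
Since $1-2^{-\eta}\ge\eta/2$, we have pointwise
\[
\sum_{j\ge1}\frac{2^{-j}}{w_j}\le\sum_{2^j<w}\frac{2^{j\eta}}{w^{1+\eta}}+\sum_{2^j\ge w}2^{-j}
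\le\frac1w\Big(\frac2\eta+2\Big)\le\frac{5\Lambda}w .
\]
Consequently,
\[
\langle f_*,h\rangle^2=\Big(\sum_{j\ge1}\langle f_j,\Pi_jh\rangle\Big)^2\le J\sum_{j\ge1}2^{-j}\|\Pi_jh\|^2\le15\Lambda^2J\int h^2/w .
\]
Taking $h=(w\wedge n)f_*$ and letting $n\to\infty$ gives $\int_{\Omega_1}f_*^2w\le15\Lambda^2J$. Combine this with~\eqref{eq:base}, \eqref{eq:J} and $f^2\le2(\Pi_0f)^2+2f_*^2$.
\end{proof}

\subsection{Proofs of the mixing bounds}
\label{app:theorems}
We use one standard consequence of positivity. If a measure $\mu$ of mass $\mu(B)\le1$ satisfies $\mu\le H\nu_B$, then
\begin{equation}
\label{eq:L2}
\|\mu Q^n-\mu(B)\nu_B\|_\TV\le\tfrac12\sqrt H\,\mathrm e^{-n/\tau(p)} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Let $f$ be bounded. Subtract a constant so that $\int f\,(p\wedge1)=0$. By Lemma~\ref{lem:forms},
\[
\int f^2(p\wedge1)\le\tau(p\wedge1)\,\cE_p(f).
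\]
Lemmas~\ref{lem:forms} and~\ref{lem:div} give $\int_0^\infty\cN_{\Omega_u}(f)\ud u\le3\,\cE_p(f)$. The claim now follows from Proposition~\ref{prop:key}.

(b) Here $p\wedge1=\mathbf 1_B$. Lemmas~\ref{lem:forms}, \ref{lem:div} and~\ref{lem:harmonic}(b) give $\tau(\mathbf 1_B)\le3(d+1)\le\Lambda/2$, so $\tau(p)\le361\Lambda^2$. Proposition~\ref{prop:key} with $f=1$ gives $\int p\le2\Lambda\omega_d$. Since $p\ge1$ on $B$, the uniform law is at most $2\Lambda\nu_B$. Apply~\eqref{eq:L2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We have $\alpha\le1$ and $w=|z|^{\alpha-d}\vee1$. Lemma~\ref{lem:power} gives $\cM w\le(4/\alpha+1)w\le Aw$, and \Floor{} is clear. By Lemma~\ref{lem:forms}, it suffices to prove the lower bound for \HR.

Take $f(z)=\log|z|$. Under $\nu_B$, the variable $-f$ is exponential with rate $\alpha$, so its variance is $\alpha^{-2}$. In~\eqref{eq:HRform}, choose $c_\theta(z)=\log|z-(z\cdot\theta)\theta|$. By rotational symmetry,
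\[
\frac{\cE_p(f)}{\int p}\le\frac14\E_\theta\log^2(1-\theta_1^2)\le\frac14\E_\theta\log^2(1-\theta_1^2-\theta_2^2)=\frac2{(d-2)^2}.
\]
The equality holds because $-\log(1-\theta_1^2-\theta_2^2)$ is exponential with rate $(d-2)/2$. Thus $\tau(p)\ge(d-2)^2/(2\alpha^2)$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:vanishing}]
Let $c$ be the mean of $f$ on $B_0=B(1-1/d)$. For $u<1$, the set $\Omega_u$ is a ball containing $B_0$, of at most four times its volume. Let $c_u$ be the mean of $f$ on $\Omega_u$. Jensen's inequality on $B_0$ gives $\operatorname{vol}(\Omega_u)(c-c_u)^2\le4\int_{\Omega_u}(f-c_u)^2$. Hence, by Lemmas~\ref{lem:div} and~\ref{lem:harmonic}(b),
\[
\int_{\Omega_u}(f-c)^2\le5\int_{\Omega_u}(f-c_u)^2\le15(d+1)\,\cD_{\Omega_u}(f).
\]
Integrate over $u\in(0,1)$ and apply Lemma~\ref{lem:forms} to $p\wedge1$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:cost}]
Write $u=p(z)\mathrm e^{-\xi}$, where $\xi$ is a standard exponential variable. Continue cutting for ever, whether or not the proposals are accepted, and let $\lambda_n$ be the length of the interval after $n$ cuts. These lengths are independent of $\xi$. If $z$ divides the interval into parts of lengths $a$ and $b$, the next cut removes on average $(a^2+b^2)/(2(a+b))\ge(a+b)/4$. So $\E\lambda_n\le2(3/4)^n$.

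The proposal following the $n$th cut lies in $\Omega_u$ whenever $L\lambda_n<\xi$. The probability that more than $n+1$ proposals are needed is thus at most $\P(\xi\le L\lambda_n)\le1\wedge2L(3/4)^n$. Sum over $n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:uniform}]
Fix $z\in B$ and choose coordinates in which $z$ lies on the first axis. The chord through $z$ in direction $\theta$ has length at least $2|\theta_1|$, and $\P(|\theta_1|\le s)\le s\sqrt d$. Take $s=\eps/(4\sqrt d)$ and $\delta=\eps s/(4M)$. As $1\le p\le M$ on $B$,
\[
\P_z(|Z_1-z|<\delta)\le s\sqrt d+M\delta/s=\eps/2 .
\]
The integral of $p$ over the chord through $z$ and $y$ is at least $|y-z|$. So the density of $Z_1$ at $y$ is at most $2p(y)/(d\omega_d|y-z|^d)$. Since $\int p\le M\omega_d$, the law of $Z_1$ restricted to $\{|y-z|\ge\delta\}$ is at most $M\delta^{-d}\nu_B$. Apply~\eqref{eq:L2} to this restriction and use Theorem~\ref{thm:main}(b).
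\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:diffeo}]
Let $f$ be bounded on $\Phi(B)$. Let $c_\theta$ be its conditional mean under $\Phi_*p$ along lines parallel to $\theta$. Put $\tilde f=f\circ\Phi$ and $e_\theta=(f-c_\theta)\circ\Phi$, so that
\[
\cE_{\Phi_*p}(f)=\int_Bp\,\E_\theta e_\theta^2 .
\]
We claim that, for every open $\Omega\subset B$,
\begin{equation}
\label{eq:transfer}
\cN_\Omega(\tilde f)\le51\kappa^4\int_\Omega\E_\theta e_\theta^2 .
\end{equation}

Let $v\in C_c^\infty(\Omega;\R^d)$ and $J_\Phi=|\det D\Phi|$. The Piola transform $V=(J_\Phi^{-1}D\Phi\,v)\circ\Phi^{-1}$ is a compactly supported $C^1$ field. By the chain rule,
\[
X:=J_\Phi\,(DV)\circ\Phi=\big[D\Phi\,Dv+\partial_vD\Phi-(D\Phi\,v)(\nabla\log J_\Phi)^\top\big](D\Phi)^{-1}.
\]
We have $\partial_e\log J_\Phi=\tr\big((\partial_eD\Phi)(D\Phi)^{-1}\big)$. It follows that $\tr X=\dv v$ and, by~\eqref{eq:distortion}, that $|\nabla\log J_\Phi|\le d\kappa$. As $\kappa\ge1$,
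\[
|X|\le\kappa|Dv|+\sqrt d\,\kappa|v|+d\kappa^2|v|\le\kappa^2\big(|Dv|+2d|v|\big).
\]
Integration by parts on $B$ gives $d\|v\|^2=-2\int v\cdot(Dv\,z)\le2\|v\|\,\|Dv\|$. So $d\|v\|\le2\|Dv\|$, and hence $\|X\|\le5\kappa^2\|Dv\|$.

The function $\theta^\top DV\theta$ integrates to zero on every line parallel to $\theta$. Changing variables twice, we get
\[
\langle\tilde f,\dv v\rangle=\int f\dv V=\E_\theta\int(f-c_\theta)\;d\,\theta^\top DV\theta=\E_\theta\int_\Omega e_\theta\;d\,\theta^\top X\theta .
\]
Cauchy--Schwarz and~\eqref{eq:moments} now give~\eqref{eq:transfer}, because $\|\tr X\|^2+2\|X\|^2\le51\kappa^4\|Dv\|^2$.

Integrating~\eqref{eq:transfer} over the level sets of $p$ yields
\[
\int_0^\infty\cN_{\Omega_u}(\tilde f)\ud u\le51\kappa^4\,\cE_{\Phi_*p}(f).
\]
Under \Floor{} we have $\Omega_u=B$ for $u<1$. Let $c$ be the mean of $\tilde f$ on $B$. By Proposition~\ref{prop:key} and Lemma~\ref{lem:harmonic}(b),
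\[
\int(f-c)^2\,\Phi_*p=\int(\tilde f-c)^2p\le\big(2\Lambda(d+1)+120\Lambda^2\big)\int_0^\infty\cN_{\Omega_u}(\tilde f)\ud u .
\]
The bracket is at most $121\Lambda^2$ and $121\cdot51\le6200$, which proves the first bound. For $p=\mathbf 1_B$, combine~\eqref{eq:transfer} with Lemma~\ref{lem:harmonic}(b) alone.
\end{proof}

\section{Multimodal and heavy-tailed laws satisfy the Muckenhoupt condition}
\label{app:examples}

\begin{lem}
\label{lem:power}
Let $d\ge3$, $0<\alpha\le2$ and $h(z)=|z|^{\alpha-d}$. Then $\cM h\le(4/\alpha)h$ everywhere. The same inequality holds for $h*\rho$, for every $\sigma$-finite positive measure $\rho$.
\end{lem}

\begin{proof}
By homogeneity we may take $|z|=1$. Put $S(t)=\E_\theta|z+t\theta|^{\alpha-d}$, and note that $|z+t\theta|=|tz+\theta|$. For $t<1$, the mean value property and the normalisation of the Poisson kernel give
\[
\E_\theta|z+t\theta|^{2-d}=1,\qquad \E_\theta|z+t\theta|^{-d}=(1-t^2)^{-1}.
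\]
H\"older's inequality yields $S(t)\le(1-t)^{\alpha/2-1}$. For $t>1$ it follows that $S(t)=t^{\alpha-d}S(1/t)\le(t-1)^{\alpha/2-1}$.

The mean of $|1-t|^{\alpha/2-1}$ over $(0,r)$ is at most $2/\alpha$ if $r\le1$. If $r>1$, it equals $\frac2{\alpha r}\big(1+(r-1)^{\alpha/2}\big)\le4/\alpha$. The last claim follows from $\cM(h*\rho)\le(\cM h)*\rho$.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex:universal}]
Note that $\alpha\le1$. Let $k=\mathrm e\,h*\rho$ on $\R^d$, which is lower semicontinuous by Fatou's lemma. On $B(1)$ we have $k\ge\mathrm e(1+1/d)^{-d}\ge1$, and outside $B(1)$ we have $k\le\mathrm e(1-1/d)^{-d}\le4\mathrm e$. Thus $k\le4\mathrm e\,w$ and $w\le k+1$ everywhere. By Lemma~\ref{lem:power},
\[
\cM w\le(16\mathrm e/\alpha+1)\,w\le(45/\alpha)\,w .
\]

The measure $|z-y|^{\alpha-d}\mathbf 1_{B(1)}(z)\ud z\,\rho(\mathrm dy)$ has mass at most $d\omega_d2^\alpha/\alpha$. After normalisation, its $z$-marginal is $\nu_B$. Before normalisation, its restriction to $\{|z-y|\le\delta\}$ has $y$-marginal $(d\omega_d\delta^\alpha/\alpha)\rho$. The normalised restriction is therefore a partial coupling of $\nu_B$ and $\rho$, of mass at least $(\delta/2)^\alpha\ge1-\eps$. Couple the remaining masses arbitrarily.
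\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:heavy}]
Lower semicontinuity and \Floor{} follow from~\eqref{eq:pullback}. With $\sigma=\pi\mathbf 1_{B(R)}$ we have $w\le\sigma+b$. For $|z|\le R$ this gives $\cM w(z)\le(a+b)w(z)$, and $a+b\le(a+1)b$.

For $|z|>R$, let $x=Rz/|z|$. Then $|y-x|\le|y-z|$ for all $y\in B(R)$. The kernels in~\eqref{eq:maximal} are non-increasing in the distance, so $\cM\sigma(z)\le\cM\sigma(x)\le a\pi(x)\le ab$. Hence $\cM w(z)\le(a+1)b\le(a+1)b\,w(z)$.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex:student}]
Conditions (i) and (ii) of Corollary~\ref{cor:heavy} are preserved by averaging over $\rho$, so it suffices to treat one component. Let $n=d+\beta$ and $r(x)=(s^2+|x-m|^2)^{1/2}$, and put $k=\mathrm e^{1/2}(R/r)^n$. The multiple $\mathrm e^{1/2}R^n$ does not depend on $(m,s)$.

For $|x|\ge R$ we have $1-\frac1{4n}\le r(x)/|x|\le1+\frac1{2n}$, which gives (ii) with $b=\mathrm e$. For $|x|\le R$ we have $1\le r(x)\le(1+\frac1{2n})R$, which gives $k\ge1$.

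Let $\alpha=1/\log(2R)\le1$. We use the classical identity satisfied by the Hardy--Littlewood--Sobolev optimisers~\cite{Lieb83}: for $0<\alpha<d$,
\[
|x|^{\alpha-d}*(1+|x|^2)^{-(d+\alpha)/2}=c_{d,\alpha}\,(1+|x|^2)^{-(d-\alpha)/2},\qquad c_{d,\alpha}\in(0,\infty).
\]
After a translation and a dilation, Lemma~\ref{lem:power} gives $\cM(r^{\alpha-d})\le(4/\alpha)\,r^{\alpha-d}$. On the closed ball of radius $R$ we have
\[
(2R)^{-\alpha-\beta}\,r^{\alpha-d}\le r^{-n}\le r^{\alpha-d}.
\]
On that ball, therefore, $\cM(k\mathbf 1_{B(R)})\le(4/\alpha)(2R)^{\alpha+\beta}k=4\mathrm e\,(2R)^\beta\log(2R)\,k$. This is (i).
\end{proof}

\end{document}
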